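# Non-Convex Sinkhorn Robust Hypothesis Testing Needs $\exp(\widetilde\Theta(d^{1/3}))$ Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust hypothesis testing with Sinkhorn uncertainty sets becomes finite-dimensional when the detector is restricted to the span of random features. We determine how many features this takes. For quadratic transport cost in $\mathbb R^d$ and polynomially many samples, $\exp(\widetilde\Theta(d^{1/3}))$ data-independent features are necessary and sufficient to approach the minimax risk, in the worst case over data and hyper-parameters. When the ratio $r$ of radius to regularization is at least $d^{1/3}$, the exponent is $\sqrt{d/r}$ up to logarithms, and Gaussian Fourier features attain it. The lower bound concerns the error probabilities themselves, with arbitrary features and unrestricted weights. We also separate the non-convex formulation from its CVaR approximation. For fixed $r\ge1$, the former succeeds with $\exp(\widetilde O(d^{1/4}))$ features, while the latter can remain vacuous with $\exp(c\sqrt d)$.

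## I. Introduction

A robust test must control its errors over a set of candidate distributions for each hypothesis [2]. Data-driven versions center these sets at the training samples, using the Wasserstein distance [3] or the Sinkhorn discrepancy [4], [5].

Wang, Gao, and Xie [1] proposed minimizing the worst-case error probabilities directly. They restrict the detector to a random feature model [6], and then solve either an exact mixed-integer program or a conditional value-at-risk (CVaR) approximation. The restriction is supported by a dimension-independent $L^2$ approximation rate. That rate involves the unknown kernel norm of the optimal detector, and it does not bound the testing risk. Two questions therefore remain. How many features make the restricted problem as good as the original one? And how much is gained by keeping it non-convex?

Existing limitations of random features do not answer these questions. The lower bounds of [7], [8] concern squared loss. Those of [9], [10] treat particular feature families, in Gaussian mixture classification and two-sample testing. Kamath, Montasser, and Srebro [8] explain that strong bounds for $0$-$1$ loss with unrestricted weights run into open problems in circuit complexity. The recent bound of [11] constrains the norm of the weights. Sign-rank bounds [12]–[14] allow arbitrary weights but require a correct sign on every input. The exponent $1/3$ occurs in that setting for DNF formulas [13], [15].

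Sinkhorn testing lies between the average and the exact settings. A detector may fail completely near many samples, but near the others robustness forces an exponentially small error. Our contributions are as follows.

1. We construct data-independent features that nearly match both errors of any given detector on any data set. No separation, boundedness, or smoothness is assumed (Section III-A).
2. We prove a lower bound for all feature maps. It is tight for $r\ge d^{1/3}$ and in the worst case over $r$ (Section III-B).
3. We show that the CVaR approximation can need super-polynomially more features than the non-convex formulation (Section IV).

Proofs are given in the Appendix.

*Notations.* The norm $\|\cdot\|$ is Euclidean, and $(t)_+=\max\{t,0\}$. The letter $C$ denotes absolute constants that may change between occurrences, and $c_\delta>0$ depends only on $\delta$. Throughout, $\delta\in(0,1/10]$ and $\Lambda=\delta^{-1}\log(4nd)>13$. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $\log(4nd)$ for fixed $\delta$. Detectors and feature maps are Borel.

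## II. Problem Setup

### A. Sinkhorn Uncertainty Sets

Each hypothesis $H_k$, $k=1,2$, comes with samples $x^k_1,\dots,x^k_n\in\mathbb R^d$. We use the cost $\frac12\|x-z\|^2$, a common regularization $\varepsilon>0$, and a common effective radius $\bar\rho>0$, as defined in [1]. Put $r=\bar\rho/\varepsilon$, and rescale space so that $\varepsilon=1$. With $\mathbb Q_x=\mathcal N(x,I_d)$, the Sinkhorn balls are
$$
\mathcal P_k=\Big\{\frac1n\sum_{i=1}^n\mathbb P_i:\ \frac1n\sum_{i=1}^n \mathrm{KL}(\mathbb P_i\|\mathbb Q_{x_i^k})\le r\Big\}.
$$
Strong duality [5, Theorem 1] gives, for every Borel set $A$,
$$
\sup_{\mathbb P\in\mathcal P_k}\mathbb P(A)=\inf_{t>0}\frac1t\Big[r+\frac1n\sum_{i=1}^n\log\big(1+\mathbb Q_{x_i^k}(A)(e^t-1)\big)\Big].\tag{1}
$$

A detector $T$ accepts $H_1$ where $T\ge0$. Its errors and risk are
$$
\mathcal R_1(T)=\sup_{\mathbb P\in\mathcal P_1}\mathbb P\{T<0\},\qquad \mathcal R_2(T)=\sup_{\mathbb P\in\mathcal P_2}\mathbb P\{T\ge0\},\qquad \mathcal R=\max\{\mathcal R_1,\mathcal R_2\}.
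$$
The CVaR approximation of [1] minimizes the upper bound
$$
\mathcal C(T)=\inf_{b_1,b_2>0}\ \max_{k=1,2}\ \sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}\big(1+(-1)^kT/b_k\big)_+\ \ge\ \mathcal R(T).
$$
Here $b_k=-\beta_k$ in the notation of [1]. We exclude $\beta_k=0$, which would make $T=0$ feasible at every level. Let $\mathcal R^*$ and $\mathcal C^*$ be the infima over all detectors.

### B. Random Feature Model

For $\Phi:\mathbb R^d\to\mathbb R^D$, let $\mathcal R(\Phi)$ and $\mathcal C(\Phi)$ be the infima over the detectors $\langle\theta,\Phi\rangle$, $\theta\in\mathbb R^D$. Both objectives are scale invariant, so the normalization $\|\theta\|\le1$ in [1] has no effect.

A random map $\Phi$ is *data-independent* if its law depends only on $(n,d,r,\delta)$. This includes Fourier features and neural tangent features at initialization. Define $D_\delta(n,d,r)$ as the least $D$ for which some data-independent map satisfies
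$$
\Pr\{\mathcal R(\Phi)\le\mathcal R^*+\delta\}\ge1-\delta\quad\text{for every data set.}
$$

## III. Feature Complexity of Robust Testing

**Theorem 1 (Number of Random Features).** For all $n,d\ge1$ and $r>0$,
$$
c_\delta\min\Big\{n,\,r,\,\sqrt{d/r}\Big\}-1\ \le\ \log D_\delta(n,d,r)\ \le\ \Lambda^C\Big(1+\min\Big\{\big(d(1+r)\big)^{1/4},\sqrt{\tfrac d{1+r}}\Big\}\Big).
$$
In particular, if $\delta$ is fixed and $d^{1/3}\le n\le d^{O(1)}$, then
$$
\sup_{r>0}\ \log D_\delta(n,d,r)=\widetilde\Theta(d^{1/3}).
$$
For $r=d^a$ with fixed $a\in[1/3,1)$, we have $\log D_\delta(n,d,r)=\widetilde\Theta(\sqrt{d/r})$. ◇

The exponent $1/3$ balances two effects. Increasing $r$ forces nominal errors as small as $e^{-r}$. It also blurs the data at scale $\sqrt r$, which makes the relevant decision boundaries coarser relative to the noise radius $\sqrt d$.

### A. Sufficient Numbers of Features

**Theorem 2 (Approximation in Risk).** In each case below there is a data-independent map $\Phi$ with the following property. For every data set and every detector $T_0$, with probability at least $1-\delta$, some $\theta$ satisfies
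$$
\mathcal R_k(\langle\theta,\Phi\rangle)\le\mathcal R_k(T_0)+\delta,\qquad k=1,2.
$$

(a) If $r\ge100/\delta$, one can take $\log D\le\Lambda^C(1+\sqrt{d/r})$. The features are $\cos(\langle\omega_l,z\rangle/h+\varphi_l)$, with independent standard Gaussian $\omega_l$, uniform phases $\varphi_l$, and a single bandwidth $h=h(n,d,r,\delta)$.

(b) If $1+r\le\max\{d^{1/3},101/\delta\}$, one can take $\log D\le\Lambda^C(d(1+r))^{1/4}$. ◇

The proof replaces $T_0$ by a weighted soft nearest-neighbor rule, which a low-degree polynomial represents near each sample. The main difficulty is to join these polynomials without paying a power of $n$ in the degree. We use a geometric version, with margins, of the partial identification argument of Wigderson and Yehudayoff [17]. Part (b) also borrows from Alman, Chan, and Williams [18] the idea of multiplying a coarse probabilistic polynomial by a fine deterministic one.

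**Remark 1 (Data-Dependent Features).** For $r\ge100/\delta$, the proof also shows that $2n$ Gaussian kernels centered at the samples suffice. The cost in Theorem 1 comes from choosing the features before seeing the data. □

### B. Necessary Numbers of Features

Let $r\ge1$, and let $m$ be an integer with $1\le m\le\min\{n,c_\delta\sqrt{d/r}\}$, where $c_\delta$ is sufficiently small. Draw independent $\xi,\xi'\sim\mathcal N(0,I_d)$ and set
$$
x(\phi)=\tfrac12(\xi\cos\phi+\xi'\sin\phi),\qquad \alpha=30\,\delta^{-1}\sqrt{r/d}.
$$
The *alternating data set* consists of $m$ pairs. For $0\le l<m$, pair $l$ assigns $x(2l\alpha)$ to $H_1$ and $x((2l+1)\alpha)$ to $H_2$. Each pair is repeated $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ times, for a total of $n$. The probabilities in the next three results are over $(\xi,\xi')$.

**Proposition 1 (Unrestricted Detectors).** With probability at least $1-e^{-m}$, the alternating data set admits a detector with $\mathcal R(T)\le\mathcal C(T)\le\delta$. ◇

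**Theorem 3 (Lower Bound for the Non-Convex Formulation).** Suppose also that $m\le r/15$. Fix any $\Phi:\mathbb R^d\to\mathbb R^D$ with $D\le e^m$. With probability at least $1-e^{-m}$, every detector $T=\langle\theta,\Phi\rangle$ has
$$
\mathcal R_1(T)+\mathcal R_2(T)>1-\delta.
$$
◇

Thus no detector in the model is appreciably better than a coin toss. The proof combines Forster's normalization [12] with a signed measure that annihilates low-degree polynomials, following the method of [13], [14]. What allows this method to apply here is an exact Gaussian coupling of many data sets with many test points. We build it from tensor powers, in the manner of Krivine [16].

## IV. The Cost of Convex Approximation

For the CVaR objective, the restriction $m\le r/15$ is not needed.

**Theorem 4 (Lower Bound for the CVaR Approximation).** Fix any $\Phi:\mathbb R^d\to\mathbb R^D$ with $D\le e^m$. With probability at least $1-2e^{-m}$, the alternating data set has $\mathcal C(\Phi)\ge1-\delta$. ◇

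**Corollary 1 (Separation).** Fix $\delta$ and $a\in[0,1/3)$. Let $n=d$ be large and $r=d^a$.

- The non-convex formulation is within $\delta$ of optimal on each data set, with probability at least $1-\delta$, using $\exp(\widetilde O(d^{(1+a)/4}))$ data-independent features.
- For every data-independent map with at most $\exp(c_\delta d^{(1-a)/2})$ features, some data set has $\mathcal C^*\le\delta$ and $\Pr\{\mathcal C(\Phi)\ge1-\delta\}\ge1-\delta$. ◇

**Remark 2.** The hyper-parameter grid of [1] has $1\le r\le100$. For any fixed $r\ge1$ the two exponents are $d^{1/4}$ and $d^{1/2}$. On the alternating data set in high dimension, the features of Theorem 2(b) then give the exact program a value at most $2\delta$, with probability at least $1-2\delta$, while giving the CVaR program a value at least $1-\delta$. □

## V. Concluding Remarks

The number of random features in Sinkhorn testing is governed by $d$ and $\bar\rho/\varepsilon$. It is at most quasi-polynomial when $\bar\rho/\varepsilon\ge d$, and its exponent peaks at $\bar\rho/\varepsilon\approx d^{1/3}$.

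Several questions remain. For $r\ll d^{1/3}$ our bounds on the non-convex formulation do not match, and for bounded $r$ the lower bound is trivial. This is the constant-error regime discussed in [8]. We have no matching upper bound for the CVaR objective. Finally, Theorem 2 shows that good coefficients exist, but it gives no efficient way to find them.

## References

[1] J. Wang, R. Gao, and Y. Xie, "Non-convex robust hypothesis testing using Sinkhorn uncertainty sets," ISIT, 2024, arXiv:2403.14822.

[2] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, 1965.

[3] R. Gao, L. Xie, Y. Xie, and H. Xu, "Robust hypothesis testing using Wasserstein uncertainty sets," NeurIPS, 2018.

[4] J. Wang and Y. Xie, "A data-driven approach to robust hypothesis testing using Sinkhorn uncertainty sets," ISIT, 2022.

[5] J. Wang, R. Gao, and Y. Xie, "Sinkhorn distributionally robust optimization," arXiv:2109.11926.

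[6] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," NeurIPS, 2007.

[7] G. Yehudai and O. Shamir, "On the power and limitations of random features for understanding neural networks," arXiv:1904.00687.

[8] P. Kamath, O. Montasser, and N. Srebro, "Approximate is good enough: Probabilistic variants of dimensional and margin complexity," COLT, 2020.

[9] M. Refinetti, S. Goldt, F. Krzakala, and L. Zdeborová, "Classifying high-dimensional Gaussian mixtures: Where kernel methods fail and neural networks succeed," arXiv:2102.11742.

[10] I. Choi and I. Kim, "Computational-statistical trade-off in kernel two-sample testing with random Fourier features," arXiv:2407.08976.

[11] "Inner product is hard for randomized PP protocols," preprint, arXiv:2612.35214.

[12] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, 2002.

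[13] A. Razborov and A. Sherstov, "The sign-rank of AC⁰," *SIAM J. Comput.*, 2010.

[14] A. Sherstov, "The unbounded-error communication complexity of symmetric functions," *Combinatorica*, 2011.

[15] A. Klivans and R. Servedio, "Learning DNF in time $2^{\tilde O(n^{1/3})}$," *J. Comput. Syst. Sci.*, 2004.

[16] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, 1979.

[17] A. Wigderson and A. Yehudayoff, "Population recovery and partial identification," FOCS, 2012.

[18] J. Alman, T. Chan, and R. Williams, "Polynomial representations of threshold functions and algorithmic applications," arXiv:1608.04355.

[19] J. Alman and R. Williams, "Probabilistic polynomials and Hamming nearest neighbors," arXiv:1507.05106.

[20] J. Tarui, "Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy," *Theoret. Comput. Sci.*, 1993.

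[21] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola, "Bounded independence fools halfspaces," *SIAM J. Comput.*, 2010.

[22] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, 1985.

[23] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.*, 1951.

[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

## Appendix: Proofs of Technical Results

### A. Three Lemmas for the Upper Bounds

List all samples as $x_1,\dots,x_N$, where $N=2n$. Give them labels $y_i=1$ for $H_1$ and $y_i=-1$ for $H_2$. Let $q_i(T)$ be the $\mathbb Q_{x_i}$-probability that $T$ decides against $y_i$. Set
$$
\kappa=\frac\delta{100},\quad \eta=\kappa(1+r),\quad \sigma^2=\Lambda^3(1+r),\quad \zeta=e^{-\sigma^2/4},\quad \beta=\Big(1+\frac{\eta}{\log 2N}\Big)^{-1},\quad K=1+\frac1\eta .
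$$

**Lemma 1 (Stability).** If $q_i(T)\le e^{5\eta}q_i(T_0)+\sqrt\zeta$ for all but $\kappa N$ indices, then $\mathcal R_k(T)\le\mathcal R_k(T_0)+\delta$ for $k=1,2$.

*Proof.* For $q\in[0,1]$, the function $t^{-1}\log(1+q(e^t-1))$ is nondecreasing in $t$ and at most $1$. Restricting (1) to $t\le t_0=4(1+r)/\delta$ therefore raises its value by at most $r/t_0\le\delta/4$. The exceptional indices contribute at most $2\kappa$. For $t\le t_0$, the additive term $\sqrt\zeta$ contributes at most $\sqrt\zeta\, e^{t_0}\le\delta/4$.

For $v\ge0$ we have
$$
\log(1+e^{5\eta}v)\le\min\{e^{5\eta}\log(1+v),\ 5\eta+\log(1+v)\}.
$$
So the factor $e^{5\eta}$ multiplies the objective of (1) by at most $\min\{e^{5\eta},1+5\eta/r\}$. This is at most $1+\delta/4$, by the first expression when $r\le1$ and the second when $r\ge1$. Altogether,
$$
\mathcal R_k(T)\le(1+\delta/4)(\mathcal R_k(T_0)+\delta/4)+\delta/4+2\kappa\le\mathcal R_k(T_0)+\delta.\qquad\blacksquare
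$$

Let $\psi(t)=1/(1+e^{-t})$. Given offsets $c_i$, define
$$
h_i(z)=\tfrac12\|z-x_i\|^2+c_i,\qquad A_\pm=\Big(\sum_{y_i=\pm1}e^{-\beta h_i}\Big)^{1/\beta},\qquad S=K\log\frac{A_+}{A_-}.
$$

**Lemma 2 (Soft Nearest Neighbors).** For every $T_0$ there are offsets $|c_i|\le\sigma^2/2$ such that
$$
\mathbb E_{\mathbb Q_{x_i}}\psi(-y_iS)\le e^{3\eta}(q_i(T_0)+\zeta)\quad\text{for all } i.
$$

*Proof.* Put $a_i=q_i(T_0)+\zeta$. For $p$ in the probability simplex, take $c_i=\log\big(a_i/(p_i+\kappa/N)\big)$. These offsets lie in $[-\sigma^2/4-\log2,\ \log(2N/\kappa)]$, so they satisfy the stated bound.

Let $\lambda_i(p)=\mathbb E_{\mathbb Q_{x_i}}\psi(-y_iS)/a_i$, which is continuous in $p$. Apply Brouwer's theorem to the map sending $p$ to the Euclidean projection of $p+\lambda(p)$ onto the simplex. At a fixed point, $\max_i\lambda_i\le\sum_ip_i\lambda_i$.

Since $(t-1)/(1+t^K)\le1/K$ for $t\ge1$,
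$$
A_+\psi(-S)+A_-\psi(S)\le(1+1/K)\min\{A_+,A_-\}\le e^\eta\min\{A_+,A_-\}.
$$
Moreover, $A_\pm\big/\sum_{y_i=\pm1}e^{-h_i}$ lies between $1$ and $N^{1/\beta-1}\le e^\eta$. Hence
$$
\sum_i\Big(p_i+\frac\kappa N\Big)\lambda_i\le\frac{e^{2\eta}}{(2\pi)^{d/2}}\int\min_{\pm}\sum_{y_i=\pm1}e^{-h_i}\,dz\le e^{2\eta}\sum_i\Big(p_i+\frac\kappa N\Big)\frac{q_i(T_0)}{a_i}\le e^{3\eta}.
$$
The middle inequality bounds the minimum by the sum for the label that $T_0$ rejects. ∎

Let $U$ be the symmetric set of unit vectors $(x_i-x_j)/\|x_i-x_j\|$ with $x_i\ne x_j$. Put $\|v\|_U=\max_{u\in U}\langle v,u\rangle$, or $0$ if $U$ is empty. This seminorm is at most $\|v\|$, with equality on differences of samples.

Call $z$ *typical for $i$* if $\|z-x_i\|_U\le\sigma$ and $\|z-x_i\|\le\sqrt d+\sigma$. Under $\mathbb Q_{x_i}$ this fails with probability at most $(N^2+1)e^{-\sigma^2/2}\le\zeta$.

**Lemma 3 (Joining Local Polynomials).** Let $S$ be as in Lemma 2. Suppose $|s|\le\sigma^2/2$ and $\sigma\le w\le\Lambda^6d\sigma$. There are polynomials $P_1,\dots,P_N$ of degree at most $\Lambda^Cw/\sigma$ with the following properties.

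(i) If $\|z-x_j\|_U\le w$, then $|P_j(z)|\le\exp(\Lambda^C)$.

(ii) Let $z$ be typical for $i$, with $y_i(S(z)+s)\ge\eta$. Let $\gamma\in[0,1]^N$ satisfy $\gamma_i\ge1/2$, and $\gamma_j=0$ whenever $\|z-x_j\|_U>w$. Then $y_i\sum_j\gamma_jP_j(z)\ge1$.

*Proof.* Absorb $s$ by subtracting $s/K$ from the offsets with positive label. Now $|c_l|\le\sigma^2$ for all $l$. Since $\beta\eta/K\ge\eta^2/(1+\eta)^2\ge\kappa^2/4$, the margin condition in (ii) gives
$$
y_i\sum_ly_le^{-\beta h_l(z)}\ge\tau\sum_le^{-\beta h_l(z)},\qquad\tau=\kappa^2/10.\tag{2}
$$
Put $B=\beta\sigma^2$ and $\ell=\lfloor\log_2N\rfloor+1$. Then $\Lambda^3/2\le B\le100\Lambda^4$, and $\tau e^B\ge2N$.

*Step 1: local polynomials.* Fix $j$ and write
$$
E_l(z)=e^{\beta\|z-x_j\|^2/2-\beta h_l(z)}=e^{-\beta\|x_l-x_j\|^2/2-\beta c_l}\cdot e^{\beta\langle z-x_j,\,x_l-x_j\rangle}.
$$
Suppose $\|z-x_j\|_U\le7\sigma\ell$. If $\|x_l-x_j\|>28\sigma\ell$, then $E_l(z)\le e^{-2B}$, and we set $\widetilde E_l=0$. Otherwise the first factor is at most $e^B$, and the exponent in the second is at most $196B\ell^2$ in absolute value. Replacing the second factor by its Taylor polynomial of degree $CB\ell^2$ gives a polynomial $\widetilde E_l$ within $e^{-2B}$ of $E_l$.

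Let $T_j=e^{2B}\sum_ly_l\widetilde E_l$. Because $E_j\ge e^{-B}$, inequality (2) implies
$$
y_iT_j(z)\ge\tau e^B-N\ge1\qquad\text{if }\|z-x_j\|_U\le7\sigma\ell.\tag{3}
$$
On $\|z-x_j\|_U\le w$, the arguments of the Taylor polynomials are at most $28B\ell w/\sigma$ in absolute value. Thus $|T_j|\le M=\exp(\Lambda^C)$ there.

*Step 2: levels.* For $u\in U$, define the depth of $x$ in the halfspace $\{v:\langle v,u\rangle\ge t\}$ as $\langle x,u\rangle-t$. Let $m_j$ be the largest $k\in\{0,\dots,\ell\}$ for which there are $k$ such halfspaces satisfying two conditions:

- their intersection contains at most $N2^{-k}$ samples, counted with multiplicity;
- $x_j$ has depth at least $3\sigma(\ell-k)$ in each of them.

The value $k=0$ always qualifies. Also $m_j<\ell$, since the intersection contains $x_j$ and $N2^{-\ell}<1$. Fix a family attaining $m_j$, and let $U_j$ be its list of normals. We claim that
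$$
\|x_i-x_j\|>6\sigma\ell\ \text{ and }\ \langle x_i-x_j,u\rangle\ge-3\sigma\ \text{ for all }u\in U_j\quad\Longrightarrow\quad m_i>m_j.\tag{4}
$$
Under these hypotheses, both points have depth at least $3\sigma(\ell-m_j-1)$ in every member of the family. There are also two disjoint halfspaces, with normals along $\pm(x_i-x_j)$, in which $x_i$ and $x_j$ respectively have depth $3\sigma\ell$. Adding one of the two to the family leaves at most $N2^{-m_j-1}$ samples. By maximality of $m_j$, it cannot be the one containing $x_j$. This proves (4).

*Step 3: assembly.* Let $W=2^{\ell+2}NM$. There is a polynomial $\pi_0:[-w,w]\to[0,1]$ of degree $O((w/\sigma)\ell\log W)$ with $\pi_0(t)\ge1/2$ for $t\ge-\sigma$ and $\pi_0(t)\le W^{-\ell}$ for $t\le-2\sigma$. This is the standard step approximation obtained from Jackson's theorem and majority amplification; see [21]. Set
$$
F_j(z)=\prod_{u\in U_j}\pi_0(\langle z-x_j,u\rangle),\qquad P_j=2^{\ell+2}W^{m_j}F_jT_j.
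$$
The degree bound and (i) follow.

For (ii), consider the terms $y_i\gamma_jP_j(z)$ with $\gamma_j>0$. Each has $F_j(z)\in[0,1]$ and $|T_j(z)|\le M$.

- The term $j=i$ is at least $2W^{m_i}$, by (3) and $F_i(z)\ge2^{-\ell}$.
- Terms with $\|x_i-x_j\|\le6\sigma\ell$ are nonnegative, by (3).
- For any other term, (4) shows that either $m_j<m_i$, or $\langle z-x_j,u\rangle<-2\sigma$ for some $u\in U_j$. In both cases $W^{m_j}F_j(z)\le W^{m_i-1}$.

The terms of the last kind total at most $2^{\ell+2}NMW^{m_i-1}=W^{m_i}$ in absolute value. The sum is therefore at least $W^{m_i}\ge1$. ∎

### B. Proof of Theorem 2(a)

Here $\eta\ge1$, so $\mathbf 1\{y_iS<\eta\}\le(1+e^\eta)\psi(-y_iS)\le e^{2\eta}\psi(-y_iS)$. Lemma 2 gives
$$
\mathbb Q_{x_i}\{y_iS<\eta\}\le e^{5\eta}(q_i(T_0)+\zeta).
$$
Since $(e^{5\eta}+1)\zeta\le\sqrt\zeta$, Lemma 1 reduces the task to finding $T$ in the span with $y_iT(z)>0$ whenever $z$ is typical for $i$ and $y_iS(z)\ge\eta$. The function $\sum_iy_ie^{-\beta h_i}$ has this sign property, which proves Remark 1.

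*Step 1: localization.* Put $L=\sqrt d+\sigma$. Apply Lemma 3 with $s=0$ and $w=4L$, and let $M_1$ be the bound in (i). Choose an integer $q\le\Lambda^C(1+\sqrt{d/r})$, independent of the data, that exceeds both the degree bound and $\log(2NM_1)$. Define
$$
\chi(v)=\Pr\{\mathrm{Poisson}(q\|v\|^2/L^2)\le2q\},\qquad \overline T(z)=\sum_j\chi(z-x_j)P_j(z).
$$
For $\|v\|\le L$, Markov's inequality gives $\chi(v)\ge1/2$. For $\|v\|=\lambda w$ with $\lambda\ge1$, the Chernoff bound gives $\chi(v)\le e^{2q-10q\lambda^2}$, while Chebyshev's growth bound along lines gives $|P_j(x_j+v)|\le M_1(2\lambda)^q$. So the terms with $\|z-x_j\|>w$ total at most $NM_1e^{-7q}\le1/2$ in absolute value.

Apply Lemma 3(ii) with $\gamma_j=\chi(z-x_j)\mathbf 1\{\|z-x_j\|\le w\}$. It yields $y_i\overline T(z)\ge1/2$ at all the required points.

*Step 2: Fourier representation.* Let $h=L/\sqrt{2q}$. In the variable $v=(z-x_j)/h$, the $j$th term of $\overline T$ is $e^{-\|v\|^2/2}$ times a polynomial of degree at most $5q$. This polynomial is bounded by $2M_1$ on the unit ball. By Markov's derivative inequality on $[-d^{-1/2},d^{-1/2}]^d$, each of its at most $(d+1)^{5q}$ coefficients is bounded by $2M_1(25q^2\sqrt d)^{5q}$.

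For standard Gaussian $\omega$, the Hermite polynomials satisfy
$$
\mathbb E\big[\mathrm{He}_\nu(\omega)e^{\mathrm i\langle\omega,v\rangle}\big]=(\mathrm iv)^\nu e^{-\|v\|^2/2},\qquad \|\mathrm{He}_\nu\|_{L^4}\le3^{|\nu|/2}\sqrt{\nu!}.
$$
Also, $\mathrm{Re}(ae^{\mathrm it})=\mathbb E_\varphi[2\,\mathrm{Re}(ae^{-\mathrm i\varphi})\cos(t+\varphi)]$ for a uniform phase $\varphi$. Consequently,
$$
\overline T(z)=\mathbb E\big[\vartheta(\omega,\varphi)\cos(\langle\omega,z\rangle/h+\varphi)\big],\qquad\|\vartheta\|_{L^4}\le\Gamma:=NM_1e^{Cq\log(2qd)}.
$$

*Step 3: sampling.* Let $T$ be the empirical average of this representation over $D$ draws. Symmetrization and the contraction inequality [24, Theorem 4.12] give
$$
\mathbb E\sup_{\|z-x_i\|\le L}|T-\overline T|\le\frac C{\sqrt D}\Big(\mathbb E\,\vartheta^2\big(1+L^2\|\omega\|^2/h^2\big)\Big)^{1/2}\le C\Gamma\sqrt{qd/D}.
$$
Take $D=\lceil CN^2\Gamma^2qd/\delta^2\rceil$ with $C$ large. With probability at least $1-\delta$, the deviation is below $1/2$ on all $N$ balls. Finally, $\log D\le\Lambda^Cq$. ∎

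### C. Proof of Theorem 2(b)

Put $t=(d(1+r))^{1/4}$. The hypothesis gives $t\le\Lambda d$ and $1+r\le\Lambda^Ct$.

*Step 1: clusters.* We use ball growing [22] with $\Delta=6\sigma t$. Choose a remaining sample as a center. Take the least integer $k\ge0$ such that the ball of radius $(k+1)\Delta$ contains at most $1+\kappa$ times as many remaining samples as the ball of radius $k\Delta$. Remove the inner ball as a cluster, discard the annulus, and repeat.

Always $k\le\log N/\log(1+\kappa)\le200\Lambda$. At most $\kappa N$ samples are discarded. Distinct clusters are more than $\Delta$ apart, and each has diameter at most $2400\Lambda\sigma t$.

*Step 2: recognizing a cluster from random bits.* Let $L=\sqrt d+5\sigma t$ and $k(z,x)=e^{-\|z-x\|^2/(2L^2)}$. For $u\in U$,
$$
k(z,x_j+Lu)-k(z,x_j-Lu)=2e^{-1/2}k(z,x_j)\sinh\frac{\langle z-x_j,u\rangle}L.\tag{5}
$$
Let $z$ be typical for a retained sample $i$. For $j=i$, we have $k(z,x_j)\ge0.6$, and every difference (5) is at most $1.5\sigma t/L$. If $j$ lies in another cluster, then $\|z-x_j\|_U>5\sigma t$. In that case either $k(z,x_j)\le1/2$, or some difference (5) is at least $3\sigma t/L$.

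Suppose all these kernel values are estimated within $\sigma t/(5L)\le0.04$. Accept $j$ if its estimated kernel value is at least $0.55$ and all its estimated differences are at most $2\sigma t/L$. Then a cluster contains an accepted index exactly when it contains $i$.

To obtain the estimates, define
$$
b_l(z)=\operatorname{sign}\big(\cos(\langle\omega_l,z\rangle/L+\varphi_l)-v_l\big),
$$
with $\omega_l,\varphi_l$ as before and independent $v_l$ uniform on $[-1,1]$. Define $b'_l$ using the same $\omega_l,\varphi_l$ and an independent copy of $v_l$. Then $\mathbb E[2b_l(z)b'_l(x)]=k(z,x)$. By Hoeffding's inequality, $J=O((L/\sigma t)^2\log2N)$ draws make all $O(N^3)$ estimates accurate with probability at least $0.9$.

Once the randomness is fixed, the test for a cluster is an OR of ANDs of threshold functions. It has $O(N^3)$ gates, and each threshold has at most $2J$ inputs of the form $\pm b_l(z)$.

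*Step 3: exact polynomial gates.* A probabilistic polynomial with error $\epsilon$ is a random real polynomial that equals a given Boolean function at each input with probability at least $1-\epsilon$. Thresholds on $J$ bits have such polynomials of degree $O(\sqrt{J\log(1/\epsilon)})$ [19, Theorem 1.2]. AND and OR on $J'$ bits have them of degree $O(\log(2J')\log(1/\epsilon))$ [20]. Substitute these for the gates, with $\epsilon=1/(CN^3)$. We obtain a polynomial in the bits $b_l(z)$, of degree at most $\Lambda^C\sqrt J$, that equals the cluster indicator with probability at least $0.8$.

Apply the multilinear majority polynomial to an odd number $O(\sigma^2)$ of independent copies, using fresh bits for each. If more than half of its arguments equal one Boolean value, it returns that value whatever the other real arguments are. We thus obtain a polynomial $G_{\mathcal K}$ for each cluster $\mathcal K$ such that, for every retained $i$ and every $z$ typical for $i$,
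$$
\Pr\big\{G_{\mathcal K}(z)=\mathbf 1\{i\in\mathcal K\}\text{ for all }\mathcal K\big\}\ge1-\zeta.
$$
These polynomials use $O(\sigma^2J)$ data-independent bits. Their degree is at most
$$
\Lambda^C\sigma^2\Big(1+\frac{\sqrt d}{\sigma t}\Big)\le\Lambda^Ct.
$$
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ the following holds for all retained $i$: the typical points at which some gate fails have $\mathbb Q_{x_i}$-measure at most $2N\zeta/\delta$.

*Step 4: removing randomization.* This step is a purification in the spirit of [23]. Take a random variable with distribution function $\psi$, clip it to $[-\sigma^2/4,\sigma^2/4]$, and round it to the nearest multiple of $\eta$. The result $s$ takes at most $\Lambda^C$ values, all with $|s|\le\sigma^2/2$. For each $z$,
$$
\Pr\{y_i(S(z)+s)<\eta\}\le\psi(2\eta-y_iS(z))+2\zeta\le e^{2\eta}\psi(-y_iS(z))+2\zeta.
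$$

Partition $\mathbb R^d$ into parallel slabs of width $\delta\zeta^2/(2N)$. Let $s(z)$ be constant on each slab, with independent copies of $s$ as its values. Then $\mathbb Q_{x_i}\{z:y_i(S(z)+s(z))<\eta\}$ is a sum of independent contributions from the slabs. Its variance is at most the largest slab mass, which is at most the width. By Lemma 2 and Chebyshev's inequality, with probability at least $1-\delta/2$ it is at most $e^{5\eta}(q_i(T_0)+\zeta)+3\zeta$ for every $i$.

*Step 5: the detector.* For each value $s$, let $P_j^s$ be given by Lemma 3 with $w=2401\Lambda\sigma t$. Define
$$
T(z)=\sum_s\mathbf 1\{s(z)=s\}\sum_{\mathcal K}G_{\mathcal K}(z)\sum_{j\in\mathcal K}P_j^s(z).
$$
Where the gates are correct, Lemma 3(ii) applies with $\gamma$ the indicator of the cluster of $i$. Hence, with probability at least $1-\delta$, every retained $i$ satisfies
$$
q_i(T)\le e^{5\eta}q_i(T_0)+(e^{5\eta}+4+2N/\delta)\zeta\le e^{5\eta}q_i(T_0)+\sqrt\zeta.
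$$
Lemma 1 gives the risk bounds.

As features, take all products of an indicator $\mathbf 1\{s(z)=s\}$, a monomial in the bits $b_l(z)$, and a monomial in $z$, with both degrees at most $\Lambda^Ct$. They are data-independent, their span contains $T$, and there are at most $\exp(\Lambda^Ct)$ of them. ∎

### D. Proof of Proposition 1

Let $\mathcal E$ be the event that both singular values of $[\xi\ \xi']$ lie in $[\sqrt d/2,2\sqrt d]$. Since $1\le m\le c_\delta\sqrt d$, the standard Gaussian singular value bound gives $\Pr(\mathcal E^c)\le2e^{-d/20}\le e^{-m}$ for small $c_\delta$.

On $\mathcal E$, distinct sample points are at least $\Delta=\alpha\sqrt d/5=6\sqrt r/\delta$ apart. Extend the labels to a $(2/\Delta)$-Lipschitz function on the plane spanned by $\xi,\xi'$. Let $T$ be its composition with the orthogonal projection $\Pi$ onto that plane. Then
$$
(1-y_iT(z))_+\le(2/\Delta)\|\Pi(z-x_i)\|.
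$$
We have $\mathbb E_{\mathbb Q_{x_i}}e^{\|\Pi(z-x_i)\|^2/4}=2$. By the Donsker–Varadhan inequality, the average of $\mathbb E_{\mathbb P_i}\|\Pi(z-x_i)\|^2$ over either class is at most $4(r+\log2)\le8r$ for all admissible $(\mathbb P_i)$. Thus $\mathcal C(T)\le2\sqrt{8r}/\Delta\le\delta$. ∎

### E. A Gaussian Coupling

Put $\rho_0=60c_\delta/\delta$, so that $2m\alpha\le\rho_0$. We may take $\rho_0$ as small as we wish in terms of $\delta$. The fraction $\nu_l$ of each class occupied by pair $l$ lies in $[1/(2m),2/m]$.

Events asserting the existence of coefficients are projections of Borel sets, and hence universally measurable. On such events we select coefficients measurably by the Jankov–von Neumann theorem.

**Lemma 4 (Coupling).** For every $k$ there is a jointly Gaussian family of vectors $\xi_a,\xi'_a,Z_b\in\mathbb R^d$, indexed by $a,b\in\{\pm1\}^k$, with the following property. For each $a,b$, with $\rho=\langle a,b\rangle/k$, the three vectors
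$$
\xi_a,\qquad\xi'_a,\qquad Z_b-\tfrac12\big(\sqrt{1-\rho^2}\,\xi_a+\rho\,\xi'_a\big)
$$
are independent and standard Gaussian.

*Proof.* Write $1-\sqrt{1-\rho^2}=\sum_{l\ge1}\lambda_l\rho^{2l}$, where $\lambda_l\ge0$ and $\sum_l\lambda_l=1$. The unit vectors $\mu(a)=\bigoplus_l\sqrt{\lambda_l}\,(a/\sqrt k)^{\otimes2l}$ satisfy $\langle\mu(a),\mu(b)\rangle=1-\sqrt{1-\rho^2}$. In a Hilbert direct sum, define
$$
e_a=\frac{(1,-\mu(a),0)}{\sqrt2},\qquad e'_a=\Big(0,0,\frac a{\sqrt k}\Big),\qquad z_b=\Big(\frac1{\sqrt2},\frac{\mu(b)}{\sqrt2},\frac b{2\sqrt k}\Big).
$$
The vectors $e_a,e'_a$ are orthonormal. Moreover,
$$
\langle z_b,e_a\rangle=\tfrac12\sqrt{1-\rho^2},\qquad\langle z_b,e'_a\rangle=\tfrac12\rho,\qquad\|z_b\|^2=\tfrac54.
$$
So the component of $z_b$ orthogonal to $e_a,e'_a$ has norm one. Apply a single $d$-row standard Gaussian matrix to the finite-dimensional span of all these vectors. ∎

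Let $\mathbb E_\rho$ and $\Pr_\rho$ refer to uniform $a,b\in\{\pm1\}^k$ whose coordinate pairs are independent with correlation $\rho$. They are drawn independently of the Gaussian family. We use two facts.

**(F1)** If $\rho=\sin\phi$ with $0\le\phi\le1$, then $(\xi_a,\xi'_a,Z_b)$ converges in total variation to $(\xi,\xi',x(\phi)+G)$ as $k\to\infty$, where $G$ is an independent standard Gaussian. This follows from Lemma 4, because $\langle a,b\rangle/k\to\rho$ in probability.

**(F2)** For any vectors $u_a,v_b$, Fourier expansion on the cube gives
$$
\mathbb E_\rho\langle u_a,v_b\rangle=\sum_{A\subseteq\{1,\dots,k\}}\rho^{|A|}\langle\hat u(A),\hat v(A)\rangle.
$$
The absolute values of the coefficients of this polynomial in $\rho$ sum to at most $(\mathbb E\|u_a\|^2\,\mathbb E\|v_b\|^2)^{1/2}$.

### F. Proof of Theorem 3

*Step 1: many points have tiny error.* Call sample $i$ *good* for $T$ if $q_i(T)\le e^{-r}$. For any other sample, conditioning $\mathbb Q_{x_i}$ on the error set costs relative entropy less than $r$. Hence $\mathcal R_k(T)$ is at least the fraction of class $k$ that is not good. If $\mathcal R_1(T)+\mathcal R_2(T)\le1-\delta$, the pairs with both points good have total weight at least $\delta$. There are then at least $\delta m/2$ of them.

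Fix a set of at least $\delta m/2$ pairs, and list their angles as $j_0\alpha<\dots<j_q\alpha$. Then $q\ge\max\{1,\delta m/2\}$, and the label at $j_s\alpha$ is $(-1)^s$. Let $\Xi$ be the set of $(\xi,\xi')$ for which some $\theta=\theta(\xi,\xi')$ makes all these points good, and let $p=\Pr(\Xi)$. We will show that
$$
p\le(D+1)e^{8m}(\rho_0^q+3e^{-r}).\tag{6}
$$
The process $x(\phi)$ is stationary, so we may assume $j_0=0$.

*Step 2: normalization.* Fix a realization of Lemma 4 with $2^k\ge D+1$. Let $\mathcal A=\{a:(\xi_a,\xi'_a)\in\Xi\}$ and $\hat p=2^{-k}|\mathcal A|$. Consider the decisions of the detectors $\theta(\xi_a,\xi'_a)$, $a\in\mathcal A$, at the points $Z_b$.

Append a constant feature to break ties. These finitely many decisions are then the signs of nonzero inner products $\langle u_a,v_b\rangle$ in $\mathbb R^{D+1}$. A small perturbation puts the $v_b$ in general position without changing any sign.

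Forster's theorem [12, Theorem 4.1] states that a finite set of at least $D+1$ vectors in general position in $\mathbb R^{D+1}$ can be mapped by an invertible linear transformation, and then scaled to unit length, so that its second-moment matrix is $I/(D+1)$. Apply it to the $v_b$. Apply the inverse transpose to the $u_a$ and normalize them. All signs are preserved. Put $u_a=0$ for $a\notin\mathcal A$.

Let $t_s=\sin(j_s\alpha)$ and $g(\rho)=\mathbb E_\rho\langle u_a,v_b\rangle$. Let $\epsilon_s$ be the $\Pr_{t_s}$-probability that $a\in\mathcal A$ and the decision differs from $(-1)^s$. At $t_0=0$ the indices $a,b$ are independent. For $a\in\mathcal A$ we have $\mathbb E_b|\langle u_a,v_b\rangle|\ge\mathbb E_b\langle u_a,v_b\rangle^2=1/(D+1)$. Therefore
$$
g(0)\ge\frac{\hat p}{D+1}-2\epsilon_0,\qquad(-1)^sg(t_s)\ge-\epsilon_s\quad(1\le s\le q).\tag{7}
$$

*Step 3: extrapolation.* Every polynomial $P$ of degree below $q$ satisfies $P(0)=\sum_{s=1}^qL_sP(t_s)$, where
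$$
L_s=\prod_{1\le l\le q,\ l\ne s}\frac{t_l}{t_l-t_s}.
$$
The sign of $L_s$ is $(-1)^{s-1}$. Since $t_l\le2m\alpha$ and $|t_l-t_s|\ge\alpha|l-s|/2$,
$$
\sum_s|L_s|\le\sum_s\frac{(4m)^{q-1}}{(s-1)!\,(q-s)!}=\frac{(8m)^{q-1}}{(q-1)!}\le e^{8m}.
$$
By (F2), the part of $g$ of degree at least $q$ is bounded by $\rho_0^q$ on $[0,\rho_0]$, and it vanishes at $0$. Combining this with (7),
$$
\frac{\hat p}{D+1}-2\epsilon_0-\sum_s|L_s|\epsilon_s\ \le\ g(0)-\sum_sL_sg(t_s)\ \le\ e^{8m}\rho_0^q.
$$

Average the outer inequality over the Gaussian family. We have $\mathbb E\hat p=p$, and (F1) gives $\limsup_k\mathbb E\epsilon_s\le e^{-r}$. This proves (6).

Finally, take $\rho_0\le e^{-30/\delta}$ and sum (6) over at most $2^m$ sets of pairs. Since $r\ge15m$ and $D\le e^m$, the total is at most $8\cdot2^me^{-6m}\le e^{-m}$. ∎

### G. Proof of Theorem 4

Let $\Xi=\mathcal E\cap\{\mathcal C(\Phi)<1-\delta\}$ and $p=\Pr(\Xi)$. It suffices to show $p\le e^{-m}$.

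On $\Xi$, select witnesses $T,b_1,b_2$ and put $f=(T+b_2)/(b_1+b_2)$. Off $\Xi$, put $f=0$. Then $f$ lies in the span of $1$ and the features. On $\Xi$ it satisfies
$$
\sup_{\mathbb P\in\mathcal P_1}\mathbb E_{\mathbb P}(1-f)_++\sup_{\mathbb P\in\mathcal P_2}\mathbb E_{\mathbb P}f_+\le1-\delta.\tag{8}
$$

*Step 1: moment bounds.* Let $t>2m$, and suppose $\mathbb Q_{x(\alpha)}\{f>t\}=e^{-u}>0$. At each copy of $x(\alpha)$, mix the Gaussian with its conditioning on $\{f>t\}$, giving the latter weight $\lambda=\min\{1,r/u\}$. By convexity, this costs relative entropy at most $r$. So (8) gives $\lambda t/(2m)\le1$, which forces $u\ge rt/(2m)$. The same argument bounds $\mathbb Q_{x(0)}\{f<-t\}$.

The Cauchy–Schwarz inequality gives $\mathbb Q_x(A)\le e^{\|x-x'\|^2/2}\mathbb Q_{x'}(A)^{1/2}$. If $x$ is within distance $R$ of both $x(0)$ and $x(\alpha)$, it follows that $\mathbb Q_x\{|f|>t\}\le2e^{R^2/2-rt/(4m)}$ for $t>2m$. Since $r\ge1$,
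$$
\|f\|_{L^4(\mathbb Q_x)}\le Cm(1+R^2/r).\tag{9}
$$
On $\mathcal E$, this bound is uniform over all points $x(\phi)$. At $x(0)$ we may take $R=\alpha\sqrt d$, which gives $Cm/\delta^2$.

*Step 2: a low-degree polynomial.* Let $f_a$ be the function selected for $(\xi_a,\xi'_a)$. Let $g_k(\rho)$ be $\mathbb E_\rho f_a(Z_b)$, averaged also over the Gaussian family. By (F1) and the uniform bound (9), the first and second moments of $f_a(Z_b)$ converge as $k\to\infty$. In particular,
$$
g_k(\sin j\alpha)\to\mu_j:=\mathbb E f(x(j\alpha)+G).
$$

For each realization, the matrix $(f_a(Z_b))_{a,b}$ has rank at most $D+1$. Choose a basis of its row space that is orthonormal for uniform $b$. This writes its entries as $\langle u_a,v_b\rangle$, with $\mathbb E\|v_b\|^2\le D+1$ and $\|u_a\|^2=\mathbb E_bf_a(Z_b)^2$. By (F2), Jensen's inequality, and (9) at $x(0)$, the absolute coefficients of $g_k$ sum to at most $C\sqrt{D+1}\,m/\delta^2$ for large $k$.

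Fix a large $k$, and keep the terms of $g_k$ of degree below $\delta m/4$. The resulting polynomial $P$ satisfies
$$
|P(\sin j\alpha)-\mu_j|\le\epsilon:=C\sqrt{D+1}\;m\,\delta^{-2}\rho_0^{\delta m/4},\qquad0\le j<2m.
$$

*Step 3: counting crossings.* The unperturbed Gaussian mixtures belong to $\mathcal P_1$ and $\mathcal P_2$. So (8) and Jensen's inequality give
$$
\sum_l\nu_l\big[(p-\mu_{2l})_++(\mu_{2l+1})_+\big]\le(1-\delta)p.
$$
Let $I_l$ be the set of $t\in(0,p)$ with $P(\sin((2l+1)\alpha))<t<P(\sin(2l\alpha))$. Its length is at least $p-(p-\mu_{2l})_+-(\mu_{2l+1})_+-2\epsilon$. Thus $\sum_l\nu_l|I_l|\ge\delta p-2\epsilon$.

Each $t$ belongs to at most $\deg P$ of the sets $I_l$, since each membership produces a different root of the nonzero polynomial $P-t$. Thus
$$
\sum_l\nu_l|I_l|\le\frac2m\cdot\frac{\delta m}4\cdot p=\frac{\delta p}2.
$$
It follows that $p\le4\epsilon/\delta$. Since $D\le e^m$, this is at most $e^{-m}$ for every $m\ge1$, once $\rho_0$ is small enough in terms of $\delta$. ∎

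### H. Proofs of Theorem 1 and Corollary 1

For the upper bound, apply Theorem 2 with accuracy $\delta/2$ to a detector with $\mathcal R(T_0)\le\mathcal R^*+\delta/2$. There are three cases.

- If $1+r\le d^{1/3}$, the first term in the minimum is the smaller one, and part (b) applies.
- If $1+r>d^{1/3}$ and $r\ge200/\delta$, the second term is the smaller one, and part (a) applies.
- Otherwise part (b) applies, with $(d(1+r))^{1/4}\le1+r\le\Lambda^C$.

The minimum never exceeds $d^{1/3}$.

For the lower bound, let $m=\lfloor\min\{n,\,r/15,\,c_\delta\sqrt{d/r}\}\rfloor$. There is nothing to prove if $m=0$. Otherwise take any data-independent map with $D\le e^m$. By Proposition 1 and Theorem 3, with probability at least $1-2/e>\delta$ over the data and the map,
$$
\mathcal R(\Phi)\ge(1-\delta)/2>2\delta\ge\mathcal R^*+\delta.
$$
By Fubini's theorem, some fixed data set has failure probability above $\delta$. Hence $D_\delta(n,d,r)>e^m$. The choice $r=d^{1/3}$ gives the worst-case statement.

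The first claim of Corollary 1 follows from Theorem 1. For the second, take $m=\lfloor c_\delta\sqrt{d/r}\rfloor$. Proposition 1 and Theorem 4 hold together with probability at least $1-3e^{-m}$, which exceeds $1-\delta$ for large $d$. Fubini's theorem again supplies a fixed data set, and decreasing $c_\delta$ absorbs the rounding. ∎
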